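# A sharp threshold for the worst-case curse of dimensionality in iterative surrogate model optimization with strongly convex surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative surrogate model optimization (ISMO) algorithm of Lye, Mishra, Ray and Chandrashekar repeatedly minimizes a surrogate and adds the minimizers to its training set. Its exponential convergence was proved under the hypothesis that successive minimizers stay close. We study the worst case without that hypothesis. For well-trained surrogates of bounded curvature, convergence remains exponential, but each digit can cost exponentially many iterations in the dimension $d$, for every batch size. Our main result concerns a cost and surrogates that lie in one class of smooth strongly convex functions with condition number $\kappa$, with values and gradients fitted exactly. For $\kappa<3+2\sqrt2$, the error decays with the dimension-free factor $4\sqrt\kappa(\kappa-1)/(\kappa+1)^2$, which is optimal if $\kappa\ge3$. At $\kappa=3+2\sqrt2$, the worst-case number of iterations per digit has exact order $d^{3/2}$. For every larger $\kappa$, it is exponential in $d$.

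## 1 Introduction

Design and control problems for partial differential equations (PDEs) often take the form

$$\text{find}\quad \bar y=\arg\min_{y\in Y}\mathcal G(y),\qquad Y\subset\mathbb R^d, \tag{1.1}$$

where every evaluation of the cost $\mathcal G$ requires a PDE solve. To save solves, one fits a cheap *surrogate* to the available evaluations and minimizes it instead.

The ISMO algorithm of Lye, Mishra, Ray and Chandrashekar [8] turns this into a loop. Each iteration computes $\Delta N$ local minimizers of a neural network surrogate, solves the PDE at these points, and retrains the network. For essentially convex costs, and networks of bounded $W^{2,\infty}$ norm that fit values and gradients well, [8, Lemma 4.3] bounds the error after $k$ iterations by

$$\mathcal C^k\sigma_0\,(\Delta N)^{-k/d}. \tag{1.2}$$

Here $\sigma_0$ bounds the initial error and $\mathcal C$ depends on the cost. The proof needs a further hypothesis, called (H7): every new minimizer must lie within a prescribed, shrinking distance of a previous one. This is an assumption about the output of the algorithm. It leaves open what good training guarantees by itself, and whether the loop can overcome the curse of dimensionality.

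The closest lower bound that we know of is Nemirovski's example for Kelley's cutting plane method [10, §3.3.2], in which the iterates visit exponentially many separated points of a sphere. We borrow this picture. However, Kelley's models are piecewise linear, so that example does not cover surrogates that are as regular as the cost. Smooth convex interpolants are characterized in [13] and used inside gradient methods with memory in [6]. Exact worst-case bounds for a single smooth strongly convex surrogate, under different information, appear in [3]. We are not aware of any lower bound for the ISMO loop, or of a rate for it under the hypotheses of [8] without (H7).

We first treat surrogates of bounded curvature, as in [8]. Let $K$ be the ratio of the curvature bound to the growth constant of $\nabla\mathcal G$. For large $K$, we show that the worst-case number of iterations per digit lies between $(cK)^d$ and $(CK)^d$, whatever the batch size. Thus exponential convergence survives the removal of (H7), but the estimate (1.2) does not.

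Our main goal is to decide whether *convex* surrogates remove the curse. Suppose that the cost and all surrogates are $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, and that values and gradients are fitted exactly. The answer changes abruptly when $\kappa=L/\mu$ crosses

$$\kappa_c=3+2\sqrt2\approx5.83 .$$

| Condition number | Worst-case iterations per digit |
|---|---|
| $\kappa<\kappa_c$ | bounded independently of $d$, with the exact dimension-free rate for $\kappa\ge3$ |
| $\kappa=\kappa_c$ | $\Theta(d^{3/2})$ |
| $\kappa>\kappa_c$ | $e^{\Theta(d)}$, with a base of order $\kappa^{1/4}$ for large $\kappa$ |

The lower bounds in the last two rows hold for an isotropic quadratic cost. Throughout, the worst case ranges over all surrogates that the hypotheses allow. We do not claim that a particular training method produces the slow ones.

Section 2 collects the tools. Section 3 deals with bounded curvature and section 4 with the threshold. Section 5 discusses the results.

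## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\lesssim B$ means $A\le CB$.

### 2.1 The ISMO algorithm

In [8], the cost is $G(\mathcal L(y))$ for a known function $G$, and the network learns the observable $\mathcal L$. We work with the resulting surrogate of the cost. In all our examples, $G$ can be taken linear.

**Algorithm 2.1 (ISMO [8]).**

- **Inputs:** A cost $\mathcal G$, a finite initial training set $\mathcal S_1$ and a batch size $\Delta N$.
- **Goal:** Approximate the minimizer $\bar y$ in (1.1).
- **Step $k\ge1$:** Fit a surrogate $\mathcal G_k$ to the values and gradients of $\mathcal G$ on $\mathcal S_k$. Run a local optimizer from $\Delta N$ starting values until it reaches critical points of $\mathcal G_k$. Add these points to $\mathcal S_k$ to obtain $\mathcal S_{k+1}$.

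Training is *exact* if $\mathcal G_k=\mathcal G$ and $\nabla\mathcal G_k=\nabla\mathcal G$ on $\mathcal S_k$. If $\mathcal G_k$ has only one critical point $y_k$, every start returns $y_k$, and the batch size plays no role.

### 2.2 Smooth strongly convex interpolation

For $0<\mu<L$, let $\mathcal F$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. Set

$$\kappa=\frac L\mu,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \beta=1-\rho^2 .$$

The value $\kappa=\kappa_c$ corresponds to $\rho^2=\frac12$. Multiplying all functions by a constant, we may assume $\mu=1-\rho$ and $L=1+\rho$. In this normalization, the theorem of Taylor, Hendrickx and Glineur reads as follows.

**Lemma 2.2 ([13, Theorem 4]).** *Given finitely many triples $(y_i,g_i,f_i)$, put $w_i=y_i-g_i$. Some function in $\mathcal F$ has gradient $g_i$ and value $f_i$ at every $y_i$ if and only if, for all $i,j$,*

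$$4\rho\,\big|f_i-f_j-\tfrac12\langle g_i+g_j,y_i-y_j\rangle\big|\le\rho^2|y_i-y_j|^2-|w_i-w_j|^2 . \tag{2.1}$$

### 2.3 Neural network surrogates

By a *network* we mean a tanh network with one hidden layer of arbitrary width. If $Y$ is a compact cube, networks approximate every $C^2$ function on $\mathbb R^d$ in the norm of $C^2(Y)$ [11, Theorem 4.1].

**Lemma 2.3.** *Let $P\subset Y$ be finite and $\eta>0$. If $s$ is smooth, some network has the values and gradients of $s$ on $P$ and is within $\eta$ of $s$ in $C^2(Y)$. If $s\in\mathcal F$, some network has the values and gradients of $s$ on $P$ and has Hessian eigenvalues in $[\mu-\eta,L+\eta]$ on $Y$.*

*Proof.* Consider the linear map that sends a network to its values and gradients on $P$. Its range is dense in a finite-dimensional space, so it is onto. Fix a linear right inverse, which is bounded as a map into $C^2(Y)$. For smooth $s$, approximate $s$ in $C^2(Y)$ and remove the small residual on $P$ with this right inverse. For $s\in\mathcal F$, mollify first. This preserves the Hessian bounds and changes the data on $P$ arbitrarily little. ∎

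## 3 ISMO with surrogates of bounded curvature

Let $Y=[0,1]^d$. In this section we use only the following consequences of the regularity and invertibility hypotheses of [8]:

$$\text{(A1)}\quad |\nabla\mathcal G(y)|\ge\mu|y-\bar y|\ \text{ on }Y,\qquad\quad \text{(A2)}\quad \nabla\mathcal G\text{ and all }\nabla\mathcal G_k\text{ are }L\text{-Lipschitz on }Y.$$

We write $K=L/\mu$.

**Theorem 3.1.**

*(i) Assume (A1) and (A2), and let $0<\varepsilon<1$. Suppose $|\nabla\mathcal G_k-\nabla\mathcal G|\le\mu\varepsilon/2$ on $\mathcal S_k$ for all $k$. Then at most $(1+16K)^d\lceil\log_2(\sqrt d/\varepsilon)\rceil$ iterations return a point farther than $\varepsilon$ from $\bar y$.*

*(ii) Let $K\ge C$ and $\mathcal G(y)=\frac12|y-\bar y|^2$, with $\bar y$ interior to $Y$ and $\bar y\notin\mathcal S_1$. There are exactly trained networks $\mathcal G_k$ that satisfy (A2) with $L=K$ and have the following properties. Each has a single critical point $y_k$ in $Y$, which is its global minimizer on $Y$. For some $r_0>0$ and some $N\ge\frac12(cK)^d$,*

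$$|y_k-\bar y|\ge r_0\,4^{-k/N}\qquad\text{for all }k\ge1 .$$

*Proof.* Translate so that $\bar y=0$.

(i) Let $y$ be returned at step $k$, with $|y|>\varepsilon$, and let $y'\in\mathcal S_k$. Then

$$\mu|y|\le|\nabla\mathcal G(y)-\nabla\mathcal G_k(y)|\le\tfrac12\mu\varepsilon+2L|y-y'|,$$

so $|y-y'|\ge|y|/(4K)$. Pick one such point from each iteration that has one. Those in a shell $r<|y|\le2r$ are $r/(4K)$-separated, so a volume comparison bounds their number by $(1+16K)^d$. Now sum over the dyadic shells.

(ii) Fix $0<\delta\le\frac14$. A maximal $2\delta$-separated subset $P$ of $\{1\le|y|\le2\}$ has $N\ge(2^d-1)(2\delta)^{-d}\ge\frac12\delta^{-d}$ points. Choose $r_0$ so that the ball $\{|y|\le4r_0\}$ lies in $Y$ and misses $\mathcal S_1$. List $\bigcup_{i\ge0}r_04^{-i}P$ by nonincreasing norm as $y_1,y_2,\dots$. This sequence obeys the asserted lower bound. Moreover, every $y'\in\mathcal S_k$ satisfies

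$$|y'|\ge|y_k|,\qquad |y'-y_k|\ge\delta|y_k| . \tag{3.1}$$

It remains to construct $\mathcal G_k$. The rescaling $s\mapsto t^{-2}s(t\,\cdot)$ preserves Hessian bounds, so assume $|y_k|=1$. Take a smooth radial bump $\psi$ supported in the open unit ball, with $0\le\psi\le\psi(0)=1$, $|\nabla\psi|\le2$ and $\|\nabla^2\psi\|\le C$. Set

$$\varphi(y)=\frac12|y|^2-\frac\delta4\,\psi\Big(\frac{y-y_k}{\delta}\Big),\qquad U=\Big\{\varphi<\frac12-\frac\delta8\Big\}.$$

The bump term has gradient at most $\frac12$ and is supported in $|y|\ge\frac34$. Hence $\langle\nabla\varphi(y),y\rangle>0$ for $y\ne0$. Since $\varphi(y_k)=\frac12-\frac\delta4$, the bounded open set $U$ contains the segment $[0,y_k]$. The flow of a vector field that is compactly supported in $U$ and equals $-y_k$ on this segment gives a diffeomorphism $\Psi$ with $\Psi(y_k)=0$. It is the identity outside a compact subset of $U$.

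For $0<\eta<1$, choose a smooth $\chi$ with $\chi(t)=t$ for $t\ge\frac12$ and $\chi'(t)=\eta$ for $t\le\frac12-\frac\delta8$, such that $\eta\le\chi'\le1$ and $|\chi''|\le C/\delta$. Put $s=\chi\circ\varphi\circ\Psi$. Its only critical point is $y_k$, which is a nondegenerate global minimum. By (3.1), $s$ has the values and gradients of $\mathcal G$ on $\mathcal S_k$.

On $U$ we have $\nabla^2s=\eta\nabla^2(\varphi\circ\Psi)$, which has norm at most $1$ for small $\eta$. Outside $U$,

$$\nabla^2s=\chi'(\varphi)\nabla^2\varphi+\chi''(\varphi)\nabla\varphi\otimes\nabla\varphi .$$

This has norm at most $C/\delta$, because $|\nabla\varphi|\le3$ wherever $\varphi\le\frac12$.

Finally, replace $s$ by a network from Lemma 2.3, matching on $\mathcal S_k\cup\{y_k\}$. If the $C^2(Y)$ error is small enough, $y_k$ remains the only critical point in $Y$ and the global minimizer. Taking $\delta=C/K$ completes the proof. ∎

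**Remark 3.2.** The networks in (ii) have zero training error and uniformly bounded $W^{2,\infty}(Y)$ norms. Multiplying the cost and the networks by a small constant enforces the normalizations of [8], and $\mathcal S_1$ may be an arbitrarily fine grid. The example then meets every hypothesis of [8, Lemma 4.3] except (H7). Its iterates do not depend on $\Delta N$, so it violates (1.2) for large $\Delta N$.

## 4 ISMO with strongly convex surrogates

The surrogates of Theorem 3.1(ii) are almost flat on a large set. We now exclude such behaviour by assuming

$$\text{(A3)}\quad Y=\mathbb R^d,\qquad \mathcal G\in\mathcal F,\qquad \mathcal G_k\in\mathcal F\ \text{ for all }k,\qquad\text{training is exact}.$$

A *run* is a sequence $y_0,y_1,\dots$ that Algorithm 2.1 can produce under (A3) with $\mathcal S_1=\{y_0\}$. Define

$$E_n(d,\kappa)=\sup\frac{|y_n-\bar y|}{|y_0-\bar y|},$$

where the supremum is over all costs and runs with $y_0\neq\bar y$. Every subsequence of a run is a run, so $E_{m+n}\le E_mE_n$. By Fekete's lemma we can define

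$$T(d,\kappa)=\Big(\lim_{n\to\infty}-\tfrac1n\log E_n(d,\kappa)\Big)^{-1}.$$

This is the worst-case number of iterations needed to gain a factor $e$. We also set

$$q=2\rho\sqrt\beta=\frac{4\sqrt\kappa\,(\kappa-1)}{(\kappa+1)^2},\qquad a=\frac{1-\sqrt{2\beta}}{\rho}=\frac{\kappa+1-2\sqrt{2\kappa}}{\kappa-1}.$$

Then $q<1$ for $\kappa<\kappa_c$, while $a=0$ at $\kappa_c$ and $0<a<1$ for $\kappa>\kappa_c$.

**Theorem 4.1.** *Assume (A3).*

*(i) If $1<\kappa<\kappa_c$, then $E_n\le(\kappa-1)q^{n-1}$ for all $d,n\ge1$. If moreover $\kappa\ge3$ and $d>n$, then $E_n\ge2\rho\,q^{n-1}$.*

*(ii) If $\kappa_c\le\kappa\le\kappa_c+c/\sqrt d$, then $c\,d^{3/2}\le T\le C\,d^{3/2}$.*

*(iii) If $\kappa>\kappa_c$, then*

$$\frac14\Big(\frac\kappa{32}\Big)^{(d-1)/4}\le\frac14(1-a^2)^{-(d-1)/2}\le T\le C\kappa\log\kappa\,\big(7\kappa^{1/4}\big)^d .$$

*(iv) If $\kappa=\kappa_c+\theta$ with $0<\theta\le c$, then*

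$$c\,\theta^2\le\liminf_{d\to\infty}\frac{\log T}d\le\limsup_{d\to\infty}\frac{\log T}d\le C\,\theta^2\log\frac1\theta .$$

The proof occupies sections 4.1–4.5.

### 4.1 A potential for the future iterates

Fix a run $y_0,\dots,y_n$. Extend it by $\mathcal G_{n+1}=\mathcal G$, so that $y_{n+1}=\bar y$. Write

$$f_j=\mathcal G(y_j),\qquad g_j=\nabla\mathcal G(y_j),\qquad w_j=y_j-g_j,\qquad v_k=\mathcal G_k(y_k).$$

Applying Lemma 2.2 to $\mathcal G_k$ gives

$$4\rho\,\big|f_j-v_k-\tfrac12\langle g_j,y_j-y_k\rangle\big|\le\rho^2|y_j-y_k|^2-|w_j-y_k|^2,\qquad j<k. \tag{4.1}$$

In particular, the right side is nonnegative. Completing the square shows that every later point, including $\bar y$, lies in the ball with centre $y_j-g_j/\beta$ and radius $\rho|g_j|/\beta$. This radius is at most $\frac{\kappa-1}2|y_j-\bar y|$. Hence

$$|y_k-\bar y|\le(\kappa-1)|y_j-\bar y|,\qquad j<k. \tag{4.2}$$

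Let $V_j$ be the largest variance $\sum_k\nu_k|y_k|^2-|\sum_k\nu_ky_k|^2$ over probability weights $\nu$ on $\{j,\dots,n+1\}$. The sequence $V_j$ is nonincreasing, and

$$V_n=\tfrac14|y_n-\bar y|^2,\qquad V_1\le\tfrac14(\kappa-1)^2|y_0-\bar y|^2 . \tag{4.3}$$

Thus any decay of $V_j$ yields a bound on $E_n$.

Balls that localize the minimizer are familiar from [4]. The growth argument below is modelled on the one for enclosing balls in [2]. The appearance of $\sqrt2$ parallels the Lifshitz constant of Hilbert space in fixed point theory [7].

### 4.2 Analysis below the threshold

*Proof of Theorem 4.1(i).* Here $\beta>\frac12$. Let $\nu$ attain $V_{j+1}$ and have mean $z$. Averaging the right side of (4.1) against $\nu$ gives $\rho^2(V_{j+1}+|y_j-z|^2)\ge V_{j+1}$, that is,

$$|y_j-z|^2\ge\beta V_{j+1}/\rho^2 .$$

Mix $\nu$ with the point $y_j$, giving the latter weight $t=1-\frac1{2\beta}$. Then

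$$V_j\ge(1-t)V_{j+1}+t(1-t)|y_j-z|^2\ge\frac{V_{j+1}}{4\rho^2\beta}=\frac{V_{j+1}}{q^2}.$$

Together with (4.3), this proves the upper bound.

For the lower bound we use mutually orthogonal gradients, as in the hard instances of [5]. Let $e_0,\dots,e_n$ be orthonormal and put $R_j=q^{j-n}$. Set $y_n=e_n$, $y_{n+1}=-e_n$ and $z_n=0$. For $j=n-1,\dots,0$, define

$$g_j=2\beta R_je_j,\qquad y_j=z_{j+1}+g_j,\qquad f_j=\tfrac12|g_j|^2,\qquad z_j=z_{j+1}+(2\beta-1)R_je_j .$$

Then $w_j=z_{j+1}$. Since $q^2+(2\beta-1)^2=1$, downward induction on $j$ gives

$$|y_k-z_j|=R_j\quad(k\ge j),\qquad |z_j-z_k|^2=R_j^2-R_k^2\quad(j\le k\le n).$$

For $j<n$ and $j<k\le n+1$, it follows that

$$\rho^2|y_j-y_k|^2=\rho^2(4\beta^2R_j^2+R_{j+1}^2)=R_{j+1}^2=|w_j-y_k|^2,\qquad f_j=\tfrac12\langle g_j,y_j-y_k\rangle .$$

So the triples $(y_j,g_j,f_j)$ and $(y_k,0,0)$ satisfy (2.1), with both sides equal to zero.

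Next consider $(y_j,g_j,f_j)$ and $(y_k,g_k,f_k)$ with $j<k<n$. We have $\langle g_k,y_j-y_k\rangle=-2\beta R_k^2$, so the left side of (2.1) is $4\rho\beta(2\beta-1)R_k^2$. The right side is $R_{k+1}^2=4\rho^2\beta R_k^2$. The inequality therefore reads $1-2\rho^2\le\rho$, which holds for $\kappa\ge3$.

By Lemma 2.2, for each $1\le k\le n+1$ some $\mathcal G_k\in\mathcal F$ interpolates $(y_k,0,0)$ and all $(y_j,g_j,f_j)$ with $j<\min(k,n)$. Thus $y_0,\dots,y_n$ is a run for the cost $\mathcal G_{n+1}$, whose minimizer is $\bar y=y_{n+1}$. It satisfies $|y_n-\bar y|=2$ and $|y_0-\bar y|=q^{1-n}/\rho$. ∎

### 4.3 Slow runs from spherical codes

The next lemma converts nearly orthogonal vectors into runs. It identifies $\kappa_c$ with the right angle, at which the size of spherical codes changes from linear to exponential in $d$; compare [12].

**Lemma 4.2.** *Let $\kappa\ge\kappa_c$, $\lambda=\sqrt{2\beta}$ and $\mathcal G(y)=\frac\lambda2|y|^2$. Suppose that unit vectors $u_k$ and numbers $t_0\le t_1\le\cdots$ satisfy*

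$$|\langle u_j,u_k\rangle|\le\max\{a,\ (t_k-t_j)/4\},\qquad j<k. \tag{4.4}$$

*Then $y_k=e^{-t_k}u_k$ is a run for $\mathcal G$.*

*Proof.* We have $2(1-\rho)\le\lambda\le1$, so $\mathcal G\in\mathcal F$. Put $\tau=(2-\lambda)/(2\rho)\in[0,1]$ and $a'=\lambda/(4\rho)$, and choose $v_k=\frac12\lambda\tau a|y_k|^2$. Pairs of training triples satisfy (2.1) because they come from $\mathcal G$. By Lemma 2.2, it is enough to check (4.1).

By homogeneity, assume $|y_k|=1$ and $|y_j|=e^t$, where $t=t_k-t_j$. Write $A=\langle y_j,y_k\rangle$. The left side of (4.1) is $2\rho\lambda|A-\tau a|$. The right side is

$$\big(\rho^2-(1-\lambda)^2\big)e^{2t}-\beta-2(\lambda-\beta)A=2\rho\lambda\big[a+(a+a')(e^{2t}-1)-\tau A\big].$$

The function $A\mapsto|A-\tau a|+\tau A$ is convex and $2$-Lipschitz, and it equals $a$ at $A=\pm a$. Hence (4.1) holds whenever $|A|\le a+\frac12(a+a')(e^{2t}-1)$, that is, whenever

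$$|\langle u_j,u_k\rangle|\le a\cosh t+a'\sinh t .$$

This follows from (4.4), since $a+a'=(1-\frac34\lambda)/\rho\ge\frac14$. ∎

*Proof of the lower bounds in Theorem 4.1(iii) and (iv).* Take a maximal set of unit vectors with pairwise $|\langle u,u'\rangle|\le a$, and let $N$ be its size. The double caps $\{|\langle u,\cdot\rangle|>a\}$ around its elements cover the sphere. For $d\ge2$, each has normalized measure

$$\frac{\int_0^{\arccos a}\sin^{d-2}\phi\,d\phi}{\int_0^{\pi/2}\sin^{d-2}\phi\,d\phi}\le(1-a^2)^{(d-1)/2},$$

as the substitution $\sin\phi=\sqrt{1-a^2}\,\sin\phi'$ in the numerator shows. Therefore $N\ge(1-a^2)^{-(d-1)/2}$, which is also true for $d=1$.

List this set repeatedly, with $t_k=4i$ during the $i$-th pass. Lemma 4.2 applies and gives $T\ge N/4$. Finally, $1-a^2\le2(1-a)\le\sqrt{32/\kappa}$, and $a\ge c\theta$ in the setting of (iv). ∎

*Proof of the lower bound in Theorem 4.1(ii).* Repeating a single vector as above gives $T\ge\frac14$, so assume $d\ge6$. By Bertrand's postulate there is an odd prime $p$ with $d/4\le p\le d/2$. We use the mutually unbiased bases [15]

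$$u_{s,l}=p^{-1/2}\big(e^{2\pi i(sx^2+lx)/p}\big)_{x\in\mathbb Z_p}\in\mathbb C^p\cong\mathbb R^{2p},\qquad s=0,1,2,\dots,\quad l\in\mathbb Z_p .$$

Vectors with the same $s$ are orthogonal. If $s\not\equiv s'\pmod p$, the quadratic Gauss sum bounds their inner products by $p^{-1/2}$ in absolute value.

List the vectors by increasing $s$, and assign $t=4s/\sqrt p$ to $u_{s,l}$. Then (4.4) holds; for distinct $s\equiv s'\pmod p$, its right side exceeds $1$. The logarithm of the error falls by $4/\sqrt p$ every $p$ iterations, so $T\ge p^{3/2}/4$. ∎

### 4.4 Analysis at and near the threshold

We now show that, for *any* cost, a slow run contains many nearly orthogonal vectors. The last step adapts the rank and tensor power arguments of Welch [14] and Alon [1]. Put $\gamma=2\rho^2-1$.

**Lemma 4.3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\kappa_c\le\kappa\le7$, let $m$ be a positive multiple of $4$, and let $\max(\gamma,1/m)\le\varepsilon\le1$. Suppose that $0<V_i\le(1+\varepsilon)V_{i+m}$ for some $1\le i\le n-m$. Then, for every integer $r\ge1$,*

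$$\binom{d+r-1}{r}^{-1}\le C_0^r\Big(\frac1m+\varepsilon^{2r}\Big). \tag{4.5}$$

*Proof.* Note that $1/\sqrt2\le\rho\le\frac34$. Relabel so that $i=1$, and let $\nu$ attain $V_{m+1}$. After translating, rescaling and adding a constant to all functions, we have

$$\sum\nu_ky_k=0,\qquad \sum\nu_k|y_k|^2=1,\qquad \sum\nu_kv_k=0 .$$

*Step 1: an inequality for inner products.* For $1\le j,k\le m$, put

$$A_{jk}=\langle y_j,y_k\rangle,\qquad \delta_j=\rho^2(1+|y_j|^2)-1,\qquad h_j=f_j-\tfrac12\langle g_j,y_j\rangle .$$

Averaging (4.1) against $\nu$ gives

$$4\rho|h_j|+|w_j|^2\le\delta_j . \tag{4.6}$$

In particular $\delta_j\ge0$, and

$$|y_j|^2=\frac{\beta+\delta_j}{\rho^2}=1+\frac{\delta_j-\gamma}{\rho^2}\in\Big[\frac79,\ 1+2\delta_j\Big]. \tag{4.7}$$

For $j<k\le m$, the left side of (4.1) equals $2\rho\,|A_{jk}-2v_k+2h_j-\langle w_j,y_k\rangle|$. By (4.7),

$$\rho^2|y_j|^2-\beta|y_k|^2\le\delta_j+\beta\gamma/\rho^2\le\delta_j+\varepsilon .$$

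So the right side of (4.1) is at most $\varepsilon+\delta_j-2\rho^2A_{jk}+2\langle w_j,y_k\rangle$. Divide by $2\rho\ge1$ and use (4.6) to obtain

$$|A_{jk}-2v_k|+\rho A_{jk}\le b_{jk}:=\varepsilon+2\delta_j+3|\langle w_j,y_k\rangle| .$$

Since $\frac12\le\rho\le\frac34$, this implies, for $j<k$,

$$A_{jk}\le2b_{jk},\qquad |v_k|\le|A_{jk}|+b_{jk},\qquad |A_{jk}|\le4b_{jk}+8|v_k| . \tag{4.8}$$

*Step 2: the error terms are small for many indices.* Define

$$\alpha=\frac1{m^2}\sum_{j,k}|A_{jk}|,\qquad \bar\delta=\frac1m\sum_j\delta_j,\qquad \bar b=\frac1{m^2}\sum_{j<k}b_{jk}.$$

Every signed average $\frac1m\sum_k\pm y_k$ has norm at most $\sqrt\alpha$. Hence $\frac1m\sum_k|\langle w_j,y_k\rangle|\le\sqrt{\alpha\delta_j}$ by (4.6), and so

$$\bar b\le\varepsilon+2\bar\delta+3\sqrt{\alpha\bar\delta}.$$

Because $\sum_{j,k}A_{jk}\ge0$, the sum $\sum_{j,k}|A_{jk}|$ is at most twice the sum of the positive entries. Then (4.7) and the first bound in (4.8) give

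$$\alpha\le\frac{2(1+2\bar\delta)}m+8\bar b .$$

By Young's inequality, $\alpha\le C_*(\varepsilon+\bar\delta)$ for an absolute constant $C_*\ge1$.

Now mix $\nu$ with the uniform weights on $\{1,\dots,m\}$, giving the latter total weight $t$. By (4.7),

$$1+\varepsilon\ge V_1\ge1+t(\bar\delta-\gamma)/\rho^2-t^2\alpha,$$

so $\bar\delta\le\varepsilon+\varepsilon/t+t\alpha$. Choosing $t=1/(2C_*)$ gives $\bar\delta\lesssim\varepsilon$, and hence $\alpha,\bar b\lesssim\varepsilon$.

Summing the second bound in (4.8) over $j<k$ yields $\sum_k(k-1)|v_k|\lesssim m^2\varepsilon$. Thus the average of $\delta_k+|v_k|$ over $m/2<k\le m$ is $\lesssim\varepsilon$. Let $J$ consist of the $m/4$ indices in this range for which this quantity is smallest. Then $\delta_k+|v_k|\lesssim\varepsilon$ on $J$. By (4.6), (4.7) and the third bound in (4.8), for $j,k\in J$,

$$|w_j|^2\lesssim\varepsilon,\qquad \tfrac79\le A_{jj}\le C,\qquad |A_{jk}|\lesssim\varepsilon+|\langle w_j,y_k\rangle|\quad(j<k). \tag{4.9}$$

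*Step 3: a rank bound.* Let $H=(A_{jk}^r)_{j,k\in J}$ be the Gram matrix of the tensors $y_j^{\otimes r}$, and let $F$ be its Frobenius norm. For $j\in J$,

$$\sum_{k\in J}\langle w_j,y_k\rangle^{2r}=\sum_{k\in J}\langle w_j^{\otimes r},y_k^{\otimes r}\rangle^2\le|w_j|^{2r}\|H\|_{\rm op}\le(C\varepsilon)^rF .$$

With (4.9), this gives $F^2\le C^r(m+m^2\varepsilon^{2r}+m\varepsilon^rF)$. By Young's inequality,

$$F^2\le C^r(m+m^2\varepsilon^{2r}).$$

On the other hand, symmetric tensors of order $r$ span a space of dimension $\binom{d+r-1}r$, which bounds the rank of $H$. Therefore

$$\binom{d+r-1}rF^2\ge(\operatorname{tr}H)^2\ge\Big(\frac79\Big)^{2r}\frac{m^2}{16}.$$

The last two displays imply (4.5). ∎

*Proof of the upper bounds in Theorem 4.1(ii) and (iv).* Put $C_1=8eC_0$. Let $r$ be an integer with $\max(1,C_1\gamma^2d)\le r\le d$, and set

$$\varepsilon=\sqrt{\frac r{C_1d}},\qquad m=4\lceil\varepsilon^{-2r}\rceil .$$

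Then $\max(\gamma,1/m)\le\varepsilon\le1$, and

$$C_0^r\Big(\frac1m+\varepsilon^{2r}\Big)\le2\Big(\frac r{8ed}\Big)^r<\Big(\frac r{2ed}\Big)^r\le\binom{d+r-1}r^{-1}.$$

So (4.5) fails, and Lemma 4.3 forces $V_{i+m}\le V_i/(1+\varepsilon)$ for all $1\le i\le n-m$. By (4.3),

$$E_n\le(\kappa-1)(1+\varepsilon)^{-\frac12\lfloor(n-1)/m\rfloor},\qquad\text{so}\qquad T\le\frac{4m}\varepsilon\le32\Big(\frac{C_1d}r\Big)^{r+1/2}.$$

On $[\kappa_c,7]$, the number $\gamma=(\kappa^2-6\kappa+1)/(\kappa+1)^2$ is comparable to $\kappa-\kappa_c$. In (ii) we may therefore take $r=1$, which gives $T\lesssim d^{3/2}$. In (iv) we take $r=\lceil C_1\gamma^2d\rceil$, which gives $\limsup_d d^{-1}\log T\le C_1\gamma^2\log(1/\gamma^2)$. ∎

### 4.5 Analysis for large condition numbers

*Proof of the upper bound in Theorem 4.1(iii).* In this proof we normalize differently: $\mu=1$, $L=\kappa$, $\bar y=0$ and $\mathcal G(0)=0$. For $j<k$, the standard bounds for $\mathcal G_k\in\mathcal F$ about its minimizer read

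$$\max\Big\{\frac{|y_j-y_k|^2}2,\ \frac{|g_j|^2}{2\kappa}\Big\}\le f_j-v_k\le\frac{|g_j|^2}2 . \tag{4.10}$$

Convexity of $\mathcal G_k$ gives $\langle g_j,y_j-y_k\rangle\ge f_j-v_k$. Convexity of $\mathcal G$ gives $\langle g_k,y_k-y_j\rangle\ge f_k-f_j$. Adding these,

$$\langle g_j-g_k,y_j-y_k\rangle\ge\Gamma_k:=f_k-v_k,\qquad j<k. \tag{4.11}$$

We count the indices with $f_k\in[1,2)$. They satisfy $2\le|g_k|^2\le4\kappa$. Split $[1,2)$ into $\lceil2\kappa\rceil$ equal intervals, and suppose that $f_j$ and $f_k$ lie in the same one, with $j<k$. Then $|f_j-f_k|\le1/(2\kappa)$, while $1/\kappa\le f_j-v_k\le2\kappa$ by (4.10). Consequently

$$f_j-v_k\le2\Gamma_k,\qquad \frac1{2\kappa}\le\Gamma_k\le3\kappa . \tag{4.12}$$

Discard the first index in each interval. Divide the others into $O(\log\kappa)$ classes per interval, according to the dyadic range $[\Gamma,2\Gamma)$ that contains $\Gamma_k$.

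Let $l$ be the last index of a class. For its other indices $j$, consider the points $p_j=y_j+g_j/\sqrt\kappa$, as in Minty's parametrization [9]. By (4.10) and (4.12), we have $|y_j-y_l|^2\le8\Gamma$ and $|g_j|^2\le8\kappa\Gamma$. So $|p_j-y_l|\le4\sqrt{2\Gamma}$. By (4.11), any two such points satisfy

$$|p_j-p_k|^2\ge\frac4{\sqrt\kappa}\langle g_j-g_k,y_j-y_k\rangle\ge\frac{4\Gamma}{\sqrt\kappa}.$$

A volume comparison shows that the class has at most $1+(1+4\sqrt2\,\kappa^{1/4})^d$ elements. Thus at most

$$M=C\kappa\log\kappa\,(7\kappa^{1/4})^d$$

indices have $f_k\in[1,2)$. By rescaling, the same holds for every range $[s,2s)$ with $s>0$.

Finally, let $|y_0|=1$ and $|y_n|=\varepsilon>0$. By (4.2), we have $\varepsilon/\kappa\le|y_k|\le\kappa$ for $k\le n$. Hence $f_k\in[\varepsilon^2/(2\kappa^2),\kappa^3/2]$, and so $n\le M\big(1+\log_2(\kappa^5/\varepsilon^2)\big)$. This gives $E_n^2\le2\kappa^5\,2^{-n/M}$ and $T\lesssim M$. ∎

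The proof of Theorem 4.1 is complete.

### 4.6 Discussion on the assumptions in Theorem 4.1

- **Initial training sets.** Additional initial points only restrict the surrogates, so the upper bounds persist. The lower bounds in (ii)–(iv) also persist for every finite initial set that misses $\bar y$. It suffices to start the run closer to $\bar y$ than all initial points by a factor $e^4$, since (4.4) then holds for the new pairs.
- **Networks on a cube.** Let $\kappa_c\le\kappa'<\kappa$, and place a run of section 4.3 for $\kappa'$ inside a cube. By Lemma 2.3, it is produced by exactly trained networks whose Hessian eigenvalues on the cube lie in $[\mu,L]$. Thus the curse holds for networks at every $\kappa>\kappa_c$. Their widths are not bounded.
- **Function values.** The upper bound in (i) uses only the nonnegativity of the right side of (4.1). It therefore needs only matching gradients. It also holds on any convex domain, provided that $\bar y$ and the iterates are critical points. Our upper bounds in (ii)–(iv) use function values and the global class $\mathcal F$.

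## 5 Discussion

Theorems 3.1 and 4.1 show how far an analysis of ISMO can go if it uses only training accuracy and bounds on the Hessian. Hypothesis (H7) is not needed for exponential convergence, but without it a larger batch need not help at all. Strongly convex surrogates reduce the base of the exponential cost from order $K$ to order $\kappa^{1/4}$. Under (A3), they remove the dependence on the dimension exactly when $\kappa<3+2\sqrt2$.

The effect is already large in moderate dimensions. Take $d=20$, the number of design parameters in the airfoil problem of [8], and $\kappa=10^3$. Section 4.3 then gives a run whose error is constant for more than $10^7$ iterations. Accelerated gradient descent needs only $O(\sqrt\kappa)$ evaluations per digit on the same class [10]. An explanation of the good performance observed in [8] must therefore use further properties of the trained networks.

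Three questions remain open.

- For $\kappa<3$, the factor $q$ is a valid upper bound, but we have not determined the optimal one.
- The bounds in Theorem 4.1(iv) differ by a factor $\log(1/\theta)$. The same factor separates the greedy construction of nearly orthogonal vectors from the bound in [1].
- We do not know whether a standard training procedure, such as regularized gradient descent on the network weights, can reproduce the slow runs.
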